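# RSS-Based Localization with an Unknown Path-Loss Exponent: How Many Steps Does Consistency Take?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider locating a source from $n$ received signal strength (RSS) measurements under log-normal shadowing. For a known path-loss exponent, Hu et al. achieve asymptotic efficiency in two steps, each of which reads the data through finitely many sample averages. We show that this cannot be extended to an exponent known only to lie in an interval, when the sensors are drawn from an unspecified density close to uniform. Every estimator that forms a fixed number of adaptively chosen averages, by continuous rules independent of $n$ and under a mild growth condition, is inconsistent on an open dense set of parameters and densities. We then study deterministic schemes that average powers of the RSS, taken from a bounded range, against polynomials of bounded degree in the sensor coordinates. In the statistical query model, any polynomial rate requires $(1-o(1))\ln\ln n/\ln\ln\ln n$ powers. For a sufficiently large fixed degree, we construct a $\sqrt n$-consistent scheme that matches this count, including its leading constant. One Gauss–Newton iteration then makes it asymptotically efficient.

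**Keywords:** Received signal strength, Source localization, Path-loss exponent, Consistency, Two-step estimators, Lower bounds

## 1 Introduction

RSS-based localization infers the position of a transmitter from the power received at sensors with known coordinates. The conversion from power to distance is governed by the path-loss exponent $\alpha$, which varies with the environment. The likelihood is non-convex, so much work has gone into estimators that finish after a few explicit steps.

When $\alpha$ is known, raising the RSS to the power $-2/\alpha$ gives a noisy squared distance. This underlies linear least squares (LS) methods [2] and eigenvalue methods [3]. Hu et al. [1] prove that suitable LS estimators are $\sqrt n$-consistent, even for unknown noise variance, and that one Gauss–Newton (GN) iteration then gives asymptotic efficiency. Their procedure reads the data twice, whatever the value of $n$.

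When $\alpha$ is unknown, the usual methods iterate. Examples are nonlinear LS [4], repeated linearization around a trial exponent [5], and alternation between position and exponent [6]. The lower bounds we know of do not say whether such iteration is necessary. They concern the Fisher information lost to an unknown exponent [7], the variance of unbiased estimators [8], or the information in the moments of a log-normal variable [9].

This paper answers the question for methods that read the data through sample averages. There are two contributions.

1. No finite-step estimator (Definition 1) is consistent for all exponents in an interval and all deployments near the uniform one. The averaged functions may be any measurable functions of at most exponential growth. Thus no other model transformation can remove the known-exponent assumption of [1].
2. For power schemes (Definition 2) of sufficiently large fixed degree, which generalize the first step of [1], accuracy $\varepsilon$ from exact moments takes $(1+o(1))\ln\ln(1/\varepsilon)/\ln\ln\ln(1/\varepsilon)$ powers. With a known exponent, two powers give zero error. Our optimal scheme is stable and is $\sqrt n$-consistent on sample moments.

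Both lower bounds hold because a small change of the source parameters can be cancelled exactly by a small change of the sensor density. We use the adversary method of information-based complexity [11], together with the classical monodromy of the logarithm and a Turán-type inequality (compare [12]). The algorithm updates a trial exponent, as in [5]. Its new feature is a single interpolant that is reused at every update, which gives an unbounded order of convergence at the cost of one power per update.

Section 2 formulates the problem. Sections 3 and 4 give the lower bounds. Sections 5 and 6 derive the matching estimator, and Section 7 concludes. Proofs are in Appendix A, and auxiliary lemmas are in Appendix B.

**Notation.** A superscript $0$ marks a true parameter value. We write $\|\cdot\|$ for the Euclidean norm of a vector or of the coefficients of a polynomial. The norms $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ refer to the measure $\mu$ defined below. For a multi-index $\beta$, $x^\beta$ is a monomial of degree $|\beta|$. Positive constants $c,C$ may change from line to line. In the results on power schemes they depend only on the fixed quantities $\mathcal P,\Theta,\delta,s,D,\Gamma$ of Section 2.

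## 2 Problem formulation

Let $m\in\{2,3\}$. A source at $p^0\in\mathbb R^m$ has reference power $P_0$, and a sensor at $p_i$ receives power $P_i$. With $f(x,p)=\ln\|x-p\|$, the model of [1] reads
$$
z_i:=\ln(P_0/P_i)=\alpha^0f(p_i,p^0)+\xi_i,\qquad i=1,\dots,n. \tag{1}
$$

**Assumption 1.** The noises $\xi_i$ are i.i.d. $\mathrm N(0,s^2)$ with $s>0$, and $P_0$ is known. The exponent is known only to lie in $[\alpha_1,\alpha_2]$, where $0<\alpha_1<\alpha_2$.

**Assumption 2.** The source lies in a closed ball $\mathcal P^0$. The sensors lie in a compact set $\mathcal P$ that has nonempty interior and is disjoint from $\mathcal P^0$. Let $\mu$ be the uniform probability measure on $\mathcal P$, and fix $\delta\in(0,1)$. The sensors are i.i.d., independent of the noises, with a $\mu$-density in
$$
\mathcal N=\Big\{\nu:\ \int\nu\,d\mu=1,\ \|\nu-1\|_\infty\le\delta\Big\}.
$$

Both assumptions hold throughout. We call $\nu$ the deployment and write $\theta=(p,\alpha)\in\Theta=\mathcal P^0\times[\alpha_1,\alpha_2]$. All balls have positive radius. As in [1], the coordinates $p_i$ are observed, and one formula must serve every deployment. The lower bounds hold even if $s$ is known, and however small $\delta$ and $\alpha_2-\alpha_1$ are.

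A *feature* is a measurable function $\phi$ on $\mathcal P\times\mathbb R$ with $|\phi(x,z)|\le Ce^{C|z|}$ for some $C$. In a *pass*, a procedure chooses finitely many features, depending on earlier answers, and receives their averages $\frac1n\sum_i\phi(p_i,z_i)$. Its *population answers* are those obtained when every average is replaced by its expectation.

**Definition 1.** A *finite-step estimator* computes vectors
$$
S_r=\frac1n\sum_{i=1}^n\phi_r(p_i,z_i;S_1,\dots,S_{r-1}),\qquad r=1,\dots,R,
$$
and returns $\widehat p_n=g(S_1,\dots,S_R)$. The integer $R$ and the measurable maps $\phi_r,g$ do not depend on $n$. For each $(\theta,\nu)\in\Theta\times\mathcal N$, we require a neighbourhood of the population answers on which $g$ and all $\phi_r(x,z;\cdot)$ are continuous and $\|\phi_r\|\le Ce^{C|z|}$.

The LS step of [1] and a GN iteration are each one pass of this kind, provided iterates are kept in $\Theta$.

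Next fix an integer $D\ge2$ and a number $\Gamma\ge\max\{1,2/\alpha_1\}$. Define
$$
\widehat M_n(\gamma)=\Big(\frac1n\sum_{i=1}^np_i^\beta e^{\gamma z_i}\Big)_{|\beta|\le D},\qquad M(\gamma)=\mathbb E\,\widehat M_n(\gamma).
$$
Here $e^{\gamma z_i}=(P_0/P_i)^\gamma$.

**Definition 2.** A *power scheme with $R$ powers* successively chooses $\gamma_1,\dots,\gamma_R\in[-\Gamma,\Gamma]$. After each choice it receives an answer $\widetilde M(\gamma_r)$ that approximates $M(\gamma_r)$. The choices and the final estimate are arbitrary deterministic functions of the earlier answers. The whole scheme may depend on $n$.

For known $\alpha$, both LS estimators of [1] are power schemes with $D=4$ and powers $0$ and $2/\alpha$. Given population answers, they return $p^0$ exactly.

## 3 Inconsistency of finite-step estimators

For a feature $\phi$, define the *smoothed feature* $\psi(x,t)=\mathbb E\,\phi(x,t+\xi_1)$ and put
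$$
\psi_\theta(x)=\psi\big(x,\alpha f(x,p)\big).
$$
The expectation of $\phi$ under $(\theta,\nu)$ is $\int\psi_\theta\,\nu\,d\mu$. For a linear space $\Psi$ of smoothed features, consider the inequality
$$
\|\nabla_\theta\psi_\theta\|_\infty\le\Lambda\|\psi_\theta\|_1\qquad\text{for all }\psi\in\Psi. \tag{2}
$$
The method of [1] works because (2) fails for its features. Their span contains $e^{2t/\alpha^0}-\|x-p^0\|^2$, for which $\psi_\theta$ vanishes at $\theta^0$ while its gradient does not.

Fix a base deployment $\bar\nu$ and $\delta'>0$ with $\|\bar\nu-1\|_\infty+\delta'\le\delta$.

**Definition 3.** A closed ball $W\subset\Theta$ is *hidden after $r$ passes* if there is one list of $r$ answers with the following property. Each $\theta\in W$ yields that list as its population answers under some $\nu\in\mathcal N$ with $\|\nu-\bar\nu\|_\infty\le\delta'(1-2^{-r})$.

Every ball is hidden after zero passes. If $W_{r-1}$ is hidden after $r-1$ passes, its list determines the features of passes $1,\dots,r$. Let $\Psi_r$ be the span of their smoothed versions and the constants.

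**Lemma 1.** Suppose (2) holds for $\Psi_r$ throughout a closed ball $W_r\subset W_{r-1}$ of radius at most $\delta'2^{-r-1}/\Lambda$. Then $W_r$ is hidden after $r$ passes.

When the exponent can vary, such a ball always exists.

**Proposition 1.** For every finite-dimensional space $\Psi$ of smoothed features, every ball in $\Theta$ contains a ball on which (2) holds with a finite $\Lambda$.

**Theorem 1.** Every finite-step estimator converges almost surely to a limit $\bar p(\theta^0,\nu)$. The pairs $(\theta^0,\nu)$ with $\bar p(\theta^0,\nu)\ne p^0$ form an open dense subset of $\Theta\times\mathcal N$, where $\mathcal N$ carries the $\|\cdot\|_\infty$ distance.

## 4 A lower bound on the number of powers

For power schemes, the constant in (2) can be made explicit. It is controlled by how close the differences of the powers come to multiples of $1/\alpha$.

**Proposition 2.** Let $\gamma_1,\dots,\gamma_k\in[-\Gamma,\Gamma]$ be distinct, and let $\Psi$ be spanned by the functions $x^\beta e^{\gamma_jt}$ with $|\beta|\le D$. Suppose $0<\Delta\le1$ and
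$$
|\gamma_j-\gamma_{j'}+l/\alpha|\ge\Delta\qquad(1\le j,j'\le k,\ 1\le l\le D). \tag{3}
$$
Then (2) holds at $(p,\alpha)\in\Theta$ with $\Lambda=(Ck/\Delta)^{(D+1)k}$.

No separation between the powers themselves is needed.

**Theorem 2.** For every power scheme with $R$ powers, there is a pair $(\theta^0,\nu)\in\Theta\times\mathcal N$ whose population answers lead to
$$
\|\widehat p-p^0\|\ge\exp\big(-C(D+1)^R(R+1)!\big). \tag{4}
$$
Consequently, for any fixed $a>0$, guaranteeing error $O(n^{-a})$ on population answers requires
$$
R\ge(1-o(1))\frac{\ln\ln n}{\ln\ln\ln n}.
$$

**Remark 1.** Theorem 2 is a lower bound in the statistical query model [10]. In that model a guarantee must hold for all answers within a tolerance, such as $C/\sqrt n$, of their expectations, and hence for population answers. The theorem says nothing about rules that decode the sampling fluctuations themselves.

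**Remark 2.** Theorems 1 and 2 are not bounds on running time. They do not cover methods that inspect individual sensors, such as fitting a pilot estimate to a subsample. Nor do they cover formulas tailored to a single deployment.

## 5 Deriving a $\sqrt n$-consistent estimator

Inequality (4) leaves room for a method that is faster than squaring the error at each pass. We now construct one.

### 5.1 Model transformation

Regard $M(\gamma)$ as a linear functional on polynomials $w$ of degree at most $D$. With $d(x)=\|x-p^0\|$,
$$
M(\gamma)[w]=e^{s^2\gamma^2/2}\int w\,d^{\alpha^0\gamma}\,\nu\,d\mu. \tag{5}
$$
Put $\kappa^0=2/\alpha^0\in\mathcal K=[2/\alpha_2,2/\alpha_1]$ and $b(\gamma,\kappa)=e^{s^2\kappa(2\gamma-\kappa)/2}$. For $\deg w\le D-2$, equation (5) gives
$$
M(\gamma)[w]=M(\gamma-\kappa^0)\big[b(\gamma,\kappa^0)\,d^2w\big]. \tag{6}
$$
Following the treatment of unknown variance in [1], we replace $bd^2$ by a free element $q$ of $\mathcal Q=\operatorname{span}\{1,x_1,\dots,x_m,\|x\|^2\}$. Define the residual
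$$
V(\gamma,\kappa,q)=\big(M(\gamma)[x^\beta]-M(\gamma-\kappa)[x^\beta q]\big)_{|\beta|\le D-2}.
$$

**Lemma 2.** There is $D_0=D_0(\mathcal P,\Theta,\delta)$ such that, for $D\ge D_0$,
$$
\|V(\gamma,\kappa,q)\|\ge c\big(|\kappa-\kappa^0|+\|q-b(\gamma,\kappa)d^2\|\big)
$$
for all $(\theta^0,\nu)\in\Theta\times\mathcal N$, $\gamma\in\mathcal K\cup\{0\}$, $\kappa\in\mathcal K$ and $q\in\mathcal Q$.

### 5.2 Reusing one interpolant

As $\gamma$ approaches $\kappa^0$, the argument on the right of (6) approaches zero, whatever the exponent is. We can therefore approximate $M$ near zero once and use the approximation at every update.

Let $L\ge2$, $0<\ell\le1/2$ and $h=\ell/L$. Let $M_L$ be the vector polynomial of degree less than $L$ that interpolates the answers at $0,h,\dots,(L-1)h$.

**Lemma 3.** Suppose these answers have errors of norm at most $\tau\le h^{2L}$. Then, for $|\eta|\le\Gamma$,
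$$
\|M_L(\eta)-M(\eta)\|\le\tau+\frac{C^L}{\sqrt{L!}}\,|\eta|\max\{|\eta|,\ell\}^{L-1}.
$$

Write $\widetilde V$ for the computable residual in which $M(\gamma)$ is replaced by $\widetilde M(\gamma)$ and $M(\gamma-\kappa)$ by $M_L(\gamma-\kappa)$.

## 6 Algorithm for an unknown exponent

For a small target accuracy $\varepsilon$, set
$$
\mathcal L=\ln\ln(1/\varepsilon),\qquad L=\big\lceil\mathcal L/(\ln\mathcal L)^2\big\rceil,\qquad\ell=\varepsilon^{1/(3L-2)}.
$$
Let $J$ be the least $r\ge1$ with $2^{-L^{r-1}}\le\ell$. Define the search radii
$$
\rho_0=\Gamma,\quad\rho_r=\max\{2^{-L^{r-1}},\ell\}\ \ (1\le r\le J),\quad\rho_{J+1}=\ell^L,\quad\rho_{J+2}=\ell^{2L-1}.
$$

**Algorithm 1.**

1. Query the powers $0,h,\dots,(L-1)h$ and form $M_L$. Set $\gamma_0=0$.
2. For $r=0,\dots,J+2$, query $\gamma_r$ if it is new. Let $(\gamma_{r+1},q_{r+1})$ minimize $\|\widetilde V(\gamma_r,\kappa,q)\|$ over $q\in\mathcal Q$ and $\kappa\in\mathcal K$ with $|\kappa-\gamma_r|\le\rho_r$.
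3. Write $q_{J+3}=\widehat b\|x\|^2-2\widehat v^Tx+\widehat c$. Return $\widehat\theta=(\widehat v/\widehat b,\ 2/\gamma_{J+3})$.

If a step is undefined, return a fixed point of $\Theta$. Each minimization is a scalar search around a linear LS problem and does not revisit the data. The noise variance is not used.

**Theorem 3.** Let $D\ge D_0$. As $\varepsilon\to0$, Algorithm 1 uses at most $(1+o(1))\mathcal L/\ln\mathcal L$ powers. If $\varepsilon$ is sufficiently small and every answer has error at most $\tau\le\varepsilon^{3/4}$, then
$$
\|\widehat\theta-\theta^0\|\le C(\tau+\varepsilon)\qquad\text{for all }(\theta^0,\nu)\in\Theta\times\mathcal N.
$$

Let $R^*(\varepsilon)$ be the fewest powers that guarantee position error at most $\varepsilon$ on population answers. Theorems 2 and 3 together give, for each fixed $D\ge D_0$,
$$
R^*(\varepsilon)=(1+o(1))\frac{\ln\ln(1/\varepsilon)}{\ln\ln\ln(1/\varepsilon)}. \tag{7}
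$$

On sample moments, Algorithm 1 supplies the initial value for the classical one-step argument [14] used in [1]. Write $F(x,\theta)=\alpha f(x,p)$ and
$$
\mathcal I=\int\nabla_\theta F(x,\theta^0)\nabla_\theta F(x,\theta^0)^T\,\nu\,d\mu.
$$
The Fisher information for $\theta$ is $\mathcal I/s^2$ per measurement.

**Theorem 4.** Let $D\ge D_0$, and run Algorithm 1 with $\varepsilon=n^{-1/2}$ and $\widetilde M=\widehat M_n$. Then $\widehat\theta-\theta^0=O_p(n^{-1/2})$. The matrix $\mathcal I$ is nonsingular, and one GN iteration for (1), started at $\widehat\theta$, satisfies
$$
\sqrt n\,(\widehat\theta^{\rm GN}-\theta^0)\to\mathrm N(0,s^2\mathcal I^{-1})\quad\text{in distribution}.
$$

## 7 Conclusion

The two-step method of [1] tolerates an unknown noise variance, but knowledge of the path-loss exponent is essential to it. Under Assumptions 1–2, every finite-step estimator is inconsistent on an open dense set. For power schemes, (7) gives the asymptotic number of passes needed in place of a fixed number. This number grows very slowly, and we have not studied the finite-sample performance of Algorithm 1. It remains open whether (4) extends to randomized schemes, or to schemes that mix powers with GN iterations.

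## Appendix A: Proofs of results

### A.1 Proof of Lemma 1

Let $W_r$ have centre $\theta^*$ and radius $\varrho$. Let $\nu^*$ be the deployment attached to $\theta^*$ after $r-1$ passes. Fix $\theta\in W_r$ and $\psi\in\Psi_r$.

Parametrize the segment from $\theta$ to $\theta^*$ by arc length $t$, and put $u(t)=\|\psi_{\theta(t)}-\psi_\theta\|_\infty$. By (2),
$$
u(t)\le\Lambda\int_0^t\big(\|\psi_\theta\|_1+u(t')\big)\,dt'.
$$
Since $\Lambda\varrho\le1$, Gronwall's inequality gives
$$
\|\psi_{\theta^*}-\psi_\theta\|_\infty\le(e^{\Lambda\varrho}-1)\|\psi_\theta\|_1\le\delta'2^{-r}\|\psi_\theta\|_1.
$$
Thus $\psi_\theta\mapsto\int(\psi_{\theta^*}-\psi_\theta)\nu^*d\mu$ is a well-defined linear functional of norm at most $\delta'2^{-r}$ on a subspace of $L^1(\mu)$. By the Hahn–Banach theorem, it is represented by a function $v$ with $\|v\|_\infty\le\delta'2^{-r}$. For $\nu=\nu^*+v$,
$$
\int\psi_\theta\,\nu\,d\mu=\int\psi_{\theta^*}\,\nu^*d\mu\qquad(\psi\in\Psi_r).
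$$
Taking $\psi=1$ gives $\int\nu\,d\mu=1$. Also $\|\nu-\bar\nu\|_\infty\le\delta'(1-2^{-r})$, so $\nu\in\mathcal N$. By induction over the passes, $(\theta,\nu)$ and $(\theta^*,\nu^*)$ produce the same first $r$ answers. ∎

### A.2 Proof of Proposition 1

A smoothed feature is a Gaussian convolution of a function of at most exponential growth. It is therefore entire in $t$, and bounded for $x\in\mathcal P$ and $t$ in any compact subset of $\mathbb C$.

Identify two smoothed features if, for almost every $x$, they agree for all $t$. Let the vector $G(x,t)\in\mathbb C^K$ list a basis of $\Psi$. It suffices to find an interior point of the given ball at which the components of $G_\theta$ are linearly independent in $L^1(\mu)$. Near such a point $\|a^TG_\theta\|_1\ge c\|a\|$ by continuity, while $\|\nabla_\theta a^TG_\theta\|_\infty\le C\|a\|$.

Suppose instead that the components are dependent throughout $U\times A$, where $U$ is an open ball and $A$ an open interval. For integers $k$ and $N\ge1$, put
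$$
v_k(x,p,\alpha)=G\big(x,\alpha(f(x,p)+k\pi\mathrm i)\big),\qquad H_N(p,\alpha)=\sum_{k=0}^{N-1}\int v_kv_{-k}^T\,d\mu.
$$

*Step 1: $\det H_N=0$ on $U\times A$.* Fix $\alpha\in A$ and omit it from the notation. Let $U'$ be a countable dense subset of $U$. For each $p\in U'$, choose a real $a(p)\ne0$ with $a(p)^Tv_0(x,p)=0$ for almost every $x$. Let $\mathcal X$ be a set of full measure on which all these identities hold.

Let $j$ be the maximum, over $p\in U$, of the rank of $\{v_0(x,p):x\in\mathcal X\}$. Choose points $x_1,\dots,x_j\in\mathcal X$ that attain it at some $p$. By analyticity, $v_0(x_1,p),\dots,v_0(x_j,p)$ are independent for $p$ in an open dense set $U''\subset U$.

Fix $p\in U'\cap U''$ and $x_0\in\mathcal X\setminus\{x_1,\dots,x_j\}$. The existence of $a(p)$ shows that $j<K$. Choose a unit vector $\omega$ that is not parallel to $x_0-p$ and satisfies $\omega^Tx_l\ne\omega^Tx_0$ for $l\ge1$. Consider
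$$
Q_l(\zeta)=\zeta^2+2\zeta\,\omega^T(p-x_l)+\|p-x_l\|^2,\qquad0\le l\le j.
$$
For real $\zeta$, this equals $\|p+\zeta\omega-x_l\|^2$. The roots of $Q_l$ have real part $\omega^T(x_l-p)$. Hence the two distinct nonreal roots of $Q_0$ are roots of no other $Q_l$.

Form the matrix with columns $G(x_l,\frac\alpha2\ln Q_l(\zeta))$, $0\le l\le j$. By maximality of $j$, its minors of order $j+1$ vanish for small real $\zeta$. They still vanish after analytic continuation along any loop that starts at $0$ and avoids all the roots.

Take a loop that winds $k$ times around one root of $Q_0$ and zero times around every other root. The first column becomes $v_k(x_0,p)$, and the others are unchanged. Therefore $v_k(x_0,p)$ lies in the complex span of $v_0(x_1,p),\dots,v_0(x_j,p)$, so $a(p)^Tv_k(x_0,p)=0$.

This holds for every $k$ and almost every $x_0$. Thus $H_Na(p)=0$. Since $U'\cap U''$ is dense, continuity gives $\det H_N=0$ on $U$.

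*Step 2: letting the exponent tend to zero.* Fix $p\in U$. The function $\alpha\mapsto\det H_N(p,\alpha)$ is entire and vanishes on $A$, so it vanishes identically. For real $\alpha$ we have $v_{-k}=\overline{v_k}$, so $H_N$ is a Gram matrix. Hence for each $\alpha>0$ there is a unit vector $a_\alpha\in\mathbb C^K$ with
$$
a_\alpha^TG\big(x,\alpha(f(x,p)+k\pi\mathrm i)\big)=0\qquad(0\le k<N)
$$
for almost every $x$.

Let $\alpha\to0$ along a sequence for which $a_\alpha\to a$. For almost every $x$, the entire function $a_\alpha^TG(x,\cdot)$ has $N$ distinct zeros tending to $0$, and it converges locally uniformly to $a^TG(x,\cdot)$. By Hurwitz's theorem, the unit vector $a$ belongs to
$$
Z_N=\{a\in\mathbb C^K:\ a^T\partial_t^kG(x,0)=0\text{ for }0\le k<N\text{ and almost every }x\}.
$$
The $Z_N$ are decreasing nonzero subspaces of $\mathbb C^K$, so they share a nonzero vector $a$. Then $a^TG(x,\cdot)\equiv0$ for almost every $x$. Since $G$ is real for real $t$, the real or imaginary part of $a$ contradicts the choice of $G$ as a basis. ∎

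### A.3 Proof of Theorem 1

By Lemma B2 and induction on $r$, each $S_r$ converges almost surely to its population answer. Continuity of $g$ gives the limit $\bar p$. The same induction, with dominated convergence, shows that $\bar p$ is continuous in $(\theta,\nu)$. The set where $\bar p\ne p$ is therefore open.

Any nonempty open subset of $\Theta\times\mathcal N$ contains a set
$$
W_0\times\{\nu\in\mathcal N:\|\nu-\bar\nu\|_\infty\le\delta'\},
$$
where $W_0$ is a closed ball and $\|\bar\nu-1\|_\infty+\delta'\le\delta$. Apply Proposition 1 and Lemma 1 alternately, $R$ times. This yields a ball $W_R\subset W_0$ that is hidden after $R$ passes.

Two points of $W_R$ with different source positions give the same $\bar p$ under their attached deployments. At least one of these limits is wrong, which proves density. ∎

### A.4 Proof of Proposition 2

Choose $T$ with $|\alpha f(x,p)|\le T$ on $\mathcal P\times\Theta$. Fix $\theta$ satisfying (3) and $\psi\in\Psi$. Expand
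$$
\psi(x,t)=\sum_{l=0}^DH_l(x-p,t),
$$
where $H_l$ is a homogeneous polynomial of degree $l$ in its first argument and a combination of the $e^{\gamma_jt}$ in its second. For a unit vector $\omega$,
$$
\psi_\theta(p+e^{t/\alpha}\omega)=\sum_{l=0}^De^{lt/\alpha}H_l(\omega,t).
$$
This is an exponential sum in $t$ with $N=(D+1)k$ frequencies $\gamma_j+l/\alpha$, all of modulus at most $\Gamma+D/\alpha_1$. By (3), frequencies with different $l$ are at least $\Delta$ apart.

Since $\mathcal P$ contains a ball, it contains a sector $\{p+e^{t/\alpha}\omega:t\in I,\ \omega\in\Omega\}$, where $I\subset[-T,T]$ is an interval and $\Omega$ is a spherical cap. The length of $I$, the radius of $\Omega$ and the Jacobian of these coordinates are bounded below uniformly in $\theta$.

Apply Lemma B1 on each ray to the terms with a given $l$, and integrate over $\Omega$. For every $|t|\le T$ this gives
$$
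\int_\Omega\big(|H_l(\omega,t)|+|\partial_tH_l(\omega,t)|\big)\,d\omega\le(CN/\Delta)^N\|\psi_\theta\|_1.
$$
On homogeneous polynomials of degree $l$, the $L^1(\Omega)$ norm is equivalent to the supremum norm on the unit sphere. By rotation invariance, the constants are uniform in $\theta$. Hence
$$
|\partial_t\psi(x,t)|\le(CN/\Delta)^N\|\psi_\theta\|_1\qquad(x\in\mathcal P,\ |t|\le T).
$$
Finally, $\nabla_\theta\psi_\theta=\partial_t\psi\cdot\nabla_\theta(\alpha f)$, and $\nabla_\theta(\alpha f)$ is bounded. ∎

### A.5 Proof of Theorem 2

Take $\bar\nu=1$, $\delta'=\delta$ and a fixed ball $W_0\subset\Theta$ of radius $\varrho_0\le1$. Suppose $W_{r-1}$ is hidden after $r-1$ passes and has radius $\varrho_{r-1}$. Its answers determine $\gamma_1,\dots,\gamma_r$. Adjoin the power $0$, so that there are at most $r+1$ distinct powers.

At most $D(r+1)^2$ values of $1/\alpha$ make the left side of (3) vanish. On the concentric ball of half the radius, $1/\alpha$ covers an interval of length at least $\varrho_{r-1}/\alpha_2^2$. That ball therefore contains a point $\theta^*$ at which $1/\alpha$ is at least $c\varrho_{r-1}/r^2$ from all these values.

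After decreasing $c$, the ball of radius $c\varrho_{r-1}/r^2$ about $\theta^*$ lies in $W_{r-1}$, and (3) holds on it with $\Delta=c\varrho_{r-1}/r^2$. By Proposition 2, (2) holds there with
$$
\Lambda_r=(Cr^3/\varrho_{r-1})^{(D+1)(r+1)}.
$$
Set $\varrho_r=\delta2^{-r-1}/\Lambda_r$. For $C$ large, this is at most $c\varrho_{r-1}/r^2$. By Lemma 1, the ball $W_r$ of radius $\varrho_r$ about $\theta^*$ is hidden after $r$ passes.

The numbers $a_r=\ln(1/\varrho_r)$ satisfy $a_r\le(D+1)(r+1)(a_{r-1}+C\ln(r+1))$. Thus
$$
\frac{a_r}{(D+1)^r(r+1)!}\le\frac{a_{r-1}}{(D+1)^{r-1}r!}+\frac{C\ln(r+1)}{(D+1)^{r-1}r!}.
$$
The last terms are summable, so $a_R\le C(D+1)^R(R+1)!$.

The ball $W_R$ contains two source positions at distance $2\varrho_R$ that lead to the same output. This proves (4). Error $O(n^{-a})$ then forces $\ln\ln n\le R\ln R+O(R+1)$, which gives the second assertion. ∎

### A.6 Proof of Lemma 2

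Put $a=\alpha^0\kappa$, $b=b(\gamma,\kappa)$ and $v=bd^a-q$. By (5), the residual acts on a polynomial $w$ of degree at most $D-2$ as
$$
V[w]=e^{s^2(\gamma-\kappa)^2/2}\int w\,v\,\varpi\,d\mu,\qquad\varpi=d^{\alpha^0(\gamma-\kappa)}\nu.
$$
Here $0<c_1\le\varpi\le c_2$, with constants depending only on $\mathcal P,\Theta,\delta$. Write
$$
v=b(a-2)u+(bd^2-q),\qquad u=\frac{d^a-d^2}{a-2},
$$
with $u=d^2\ln d$ when $a=2$.

We claim that $u\notin\mathcal Q$. Otherwise $u=b'd^2+y^T(x-p^0)+c'$ on an open set. Since $u$ is radial about $p^0$ and $m\ge2$, we must have $y=0$. But neither $t^a$, for $a>0$ and $a\ne2$, nor $t^2\ln t$ is a combination of $1$ and $t^2$ on an interval.

As an element of $L^2(\mu)$, $u$ depends continuously on $(a,p^0)$, which ranges over a compact set with $a>0$. Moreover $b$ is bounded away from zero, and $a-2=\alpha^0(\kappa-\kappa^0)$. It follows that
$$
\|v\|_2\ge c\big(|\kappa-\kappa^0|+\|q-bd^2\|\big).
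$$
It also follows that the functions $v/\|v\|_2$, for $v\ne0$, lie in a fixed compact subset of $L^2(\mu)$.

Polynomials are dense in $L^2(\mu)$. So there is $D_0$ such that, for $D\ge D_0$, the orthogonal projection $w$ of any such $v$ onto the polynomials of degree at most $D-2$ satisfies $\|w-v\|_2\le c_1\|v\|_2/(2c_2)$. Then $V[w]\ge c_1\|v\|_2^2/2$, while $\|w\|\le C\|v\|_2$. Hence $\|V\|\ge c\|v\|_2$. ∎

### A.7 Proof of Lemma 3

For $|\gamma|\le\Gamma$, the Cauchy–Schwarz inequality and Gaussian moment bounds give
$$
\|M^{(L)}(\gamma)\|\le C\,\mathbb E\big[|z_1|^Le^{\Gamma|z_1|}\big]\le C^L\sqrt{L!}.
$$
With exact answers, the interpolation remainder is therefore at most $C^L|\eta|(|\eta|+\ell)^{L-1}/\sqrt{L!}$.

It remains to bound the interpolant of the errors. Their $k$th forward difference has norm at most $2^k\tau$. With $u=\eta/h$ and $k\ge1$, we have $|\binom uk|\le|u|(1+|u|)^{k-1}$. Newton's forward formula bounds this interpolant by
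$$
\tau+2^L\tau|u|(1+|u|)^{L-1}=\tau+2^L\tau h^{-L}|\eta|(h+|\eta|)^{L-1}.
$$
Since $\tau h^{-L}\le h^L\le1/L!$ and $h\le\ell$, the claim follows after enlarging $C$. ∎

### A.8 Proof of Theorem 3

The algorithm uses at most $L+J+2$ powers, all in $[-\Gamma,\Gamma]$. We have $J\le2+\mathcal L/\ln L$, $\ln L\sim\ln\mathcal L$ and $L=o(\mathcal L/\ln\mathcal L)$. This gives the count.

As $\varepsilon\to0$, we have $L\to\infty$, $\ell\to0$ and $h^{2L}=\varepsilon^{2/3+o(1)}\ge\tau$. So Lemma 3 applies for small $\varepsilon$.

Suppose $|\gamma_r-\kappa^0|\le\rho_r$, as is true for $r=0$. Put
$$
\epsilon_r=\tau+\frac{C^L}{\sqrt{L!}}\rho_r\max\{\rho_r,\ell\}^{L-1},\qquad\mathcal E(\kappa,q)=|\kappa-\kappa^0|+\|q-b(\gamma_r,\kappa)d^2\|.
$$
The numbers $\epsilon_r$ tend to zero uniformly in $r$. On the feasible set, Lemma 3 gives
$$
\|\widetilde V-V\|\le C\epsilon_r(1+\|q\|)\le C\epsilon_r(1+\mathcal E).
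$$
By Lemma 2, $\|\widetilde V\|\ge\frac c2\mathcal E-C\epsilon_r$ for small $\varepsilon$. In particular, the minimum is attained.

The point $(\kappa^0,b(\gamma_r,\kappa^0)d^2)$ is feasible, and $V=0$ there by (6). So the minimum is at most $C\epsilon_r$, and every minimizer has $\mathcal E\le C\epsilon_r$. For large $L$ this implies
$$
\mathcal E\le C\tau+\tfrac14\quad(r=0),\qquad\mathcal E\le C\tau+\tfrac12\rho_r\max\{\rho_r,\ell\}^{L-1}\quad(r\ge1).
$$

The radii satisfy $\rho_1=\frac12$ and $\rho_r\max\{\rho_r,\ell\}^{L-1}\le\rho_{r+1}$ for $1\le r\le J+1$. Also $C\tau\le C\ell^{2L}L^{-2L}\le\rho_{r+1}/2$ for $r\le J+1$. Therefore $|\gamma_{r+1}-\kappa^0|\le\rho_{r+1}$, and the induction reaches $r=J+2$.

At that last step, $\mathcal E\le C\tau+\ell^{3L-2}/2=C\tau+\varepsilon/2$. Thus $(\widehat b,\widehat v)$ is within $C(\tau+\varepsilon)$ of $(b,bp^0)$, where $b=b(\gamma_{J+2},\gamma_{J+3})$ is bounded away from zero. The error bound follows. ∎

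### A.9 Proof of Theorem 4

Let $\tau_n=\sup_{|\gamma|\le\Gamma}\|\widehat M_n(\gamma)-M(\gamma)\|$. Then
$$
\tau_n\le\|\widehat M_n(0)-M(0)\|+\int_{-\Gamma}^{\Gamma}\|\widehat M_n'(\gamma)-M'(\gamma)\|\,d\gamma.
$$
The vectors on the right are centred i.i.d. averages whose summands have uniformly bounded variances. Hence $\mathbb E\tau_n=O(n^{-1/2})$, and $\tau_n\le n^{-3/8}$ with probability tending to one. This bound covers adaptively chosen powers, so Theorem 3 gives $\widehat\theta-\theta^0=O_p(n^{-1/2})$.

A null vector $(y,y_0)$ of $\mathcal I$ satisfies $\alpha^0y^T(p^0-x)/d^2+y_0\ln d=0$ on an open set. On rays from $p^0$, the functions $1/d$ and $\ln d$ are independent. So $y_0=0$ and $y$ is orthogonal to a spherical cap, whence $y=0$.

Write $F_i(\theta)=F(p_i,\theta)$. Its derivatives up to third order are uniformly bounded near $\theta^0$. Expanding the residuals in the GN formula gives
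$$
\widehat\theta^{\rm GN}-\theta^0=(\mathcal I+o_p(1))^{-1}\frac1n\sum_i\xi_i\nabla F_i(\widehat\theta)+O_p(1/n).
$$
Since $\frac1n\sum_i\xi_i\nabla^2F_i(\theta^0)=O_p(n^{-1/2})$, replacing $\widehat\theta$ by $\theta^0$ changes the average by $O_p(1/n)$. The central limit theorem finishes the proof. ∎

## Appendix B: Auxiliary lemmas

**Lemma B1.** Let $E(t)=\sum_{j=1}^Nc_je^{\lambda_jt}$ have real coefficients and distinct frequencies in $[-B,B]$. Let $S\subset\{1,\dots,N\}$ and $0<\Delta\le1$ satisfy $|\lambda_j-\lambda_{j'}|\ge\Delta$ whenever $j\in S$ and $j'\notin S$. Let $E_S$ be the part of the sum indexed by $S$. For every interval $I\subset[-T,T]$ of length at least $a>0$,
$$
\sup_{|t|\le T}\big(|E_S(t)|+|E_S'(t)|\big)\le(CN/\Delta)^N\int_I|E(t)|\,dt,
$$
where $C$ depends only on $B,T,a$.

*Proof.* Put $E_0=E$ and $E_k=E_{k-1}'-\lambda_kE_{k-1}$, so that $E_N=0$. Let $Y=(E_0,\dots,E_{N-1})$, with the maximum norm $|\cdot|$. Then $|Y'|\le(B+1)|Y|$, and Gronwall's inequality gives
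$$
|Y(t)-Y(t_0)|\le\big(e^{(B+1)|t-t_0|}-1\big)|Y(t_0)|. \tag{B1}
$$
Take $[t_0,t_0+a']\subset I$ with $a'=\min\{a,\ln(3/2)/(B+1)\}$. Choose $k$ with $|E_k(t_0)|=|Y(t_0)|$. On this subinterval, $E_k$ has constant sign and $|E_k|\ge|Y(t_0)|/2$.

Let $\chi$ be the density of $t_0$ plus $N+1$ independent uniform variables on $[0,a'/(N+1)]$. It is of class $C^{N-1}$, and $|\chi^{(j)}|\le(2(N+1)/a')^{j+1}$ for $j<N$. Integrating by parts $k$ times gives
$$
\tfrac12|Y(t_0)|\le\Big|\int E_k\chi\Big|=\Big|\int E\prod_{j\le k}(-\partial_t-\lambda_j)\chi\Big|\le(CN)^N\int_I|E|.
$$
By (B1), a bound of the same form holds for $|Y|$ and $|Y'|$ on $[-T,T]$.

Consider the polynomial of degree less than $N$ that equals $1$ at $\lambda_j$ for $j\in S$ and $0$ at the other frequencies. Evaluating its Newton form at $\partial_t$ and applying the result to $E$ gives
$$
E_S=\sum_{k=0}^{N-1}a_kE_k,\qquad a_k=\frac1{2\pi\mathrm i}\oint_{\partial O}\frac{d\zeta}{\prod_{j\le k+1}(\zeta-\lambda_j)}.
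$$
Here $O$ is the union of the discs of radius $\Delta/2$ centred at the $\lambda_j$ with $j\in S$. Its boundary has length at most $N\pi\Delta$ and stays at least $\Delta/2$ from every frequency. Hence $|a_k|\le N(2/\Delta)^k$, and the lemma follows. ∎

**Lemma B2** ([13, Theorem 2]). Let $X_i$ be i.i.d. Let $\phi(x,w)$ be measurable in $x$ and continuous in $w$ on a compact Euclidean set, with $\mathbb E\sup_w|\phi(X_1,w)|<\infty$. Then, almost surely, $\frac1n\sum_i\phi(X_i,w)\to\mathbb E\phi(X_1,w)$ uniformly in $w$.
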